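# A Short Proof of Convergence for Hyperbolic Neural Networks Under Riemannian Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Whiting, Wang, and Xin on the convergence of Riemannian gradient descent for hyperbolic neural networks. Adding a bump function to the loss reduces the theorem to Taylor's inequality. The stochastic version of their theorem is false as stated, and the same argument proves a corrected version.

**Keywords** Hyperbolic neural network · Riemannian gradient descent · Lyapunov function · Almost sure convergence

**Mathematics Subject Classification** 53Z50 · 68T07 · 62L20

## 1 Introduction

Hierarchical data often embed better in hyperbolic space than in Euclidean space, and the hyperbolic feed-forward neural networks, or HFFNNs, of [5] are designed to process such embeddings. Whiting, Wang, and Xin [11] studied the training of HFFNNs of any depth with an adaptive step size. Their main theorem concerns the convergence of the loss and the vanishing of its gradient.

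The proof in [11] estimates parallel transport in the Poincaré ball to obtain a Lipschitz bound, and then quotes a theorem of Bonnabel [2]. Following Bottou [3], Bonnabel first proves that $\sum\gamma_t|\operatorname{grad}\mathcal L|^2$ is finite along the iterates, and then expands $|\operatorname{grad}\mathcal L|^2$ to second order. For this he assumes a $C^3$ loss, although [11] allows $C^2$ activations. Bertsekas and Tsitsiklis [1] need only a Lipschitz gradient, but must track the excursions of its norm between two thresholds. Their proof was simplified by Orabona [7]. See [6] for an abstract version and [12] for a recent treatment on manifolds.

Our proof is closest to that of [2, 3], with a bump function $\chi$ in place of $|\operatorname{grad}\mathcal L|^2$. If $\chi$ is supported away from the critical points and $A$ is large, then $A\mathcal L+\chi$ still decreases along the iterates, up to summable errors. This single observation excludes noncritical cluster points. It needs no transport estimates, third derivatives, or excursions, and the change in the gradient between iterates is never estimated. We have not seen a bump function used in this way before.

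Two statements in [11] need correction. The proof of its Theorem 1 sets aside the case $\sum\gamma_t<\infty$, where the weights converge but the gradient need not vanish, and the statement omits this case. Our Theorem 1 has the same hypotheses and records both cases. Its stochastic counterpart, Theorem 2 of [11], fails more seriously, since the loss can tend to infinity. We prove a corrected version and justify the changes by counterexamples in Sect. 4.

## 2 Background

### 2.1 Hyperbolic Networks

For $c>0$, let $\mathbb D_c^n=\{x\in\mathbb R^n: c\|x\|^2<1\}$ carry the metric $4(1-c\|x\|^2)^{-2}\mathbf I_n$. An HFFNN is built from the three maps [5]

$$\exp_0^c(v)=\frac{\tanh(\sqrt c\|v\|)}{\sqrt c\|v\|}\,v,\qquad \log_0^c(x)=\frac{\tanh^{-1}(\sqrt c\|x\|)}{\sqrt c\|x\|}\,x,$$

$$x\oplus_c y=\frac{(1+2c\langle x,y\rangle+c\|y\|^2)x+(1-c\|x\|^2)y}{1+2c\langle x,y\rangle+c^2\|x\|^2\|y\|^2}.$$

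The first two are smooth because $\tanh(r)/r$ and $\tanh^{-1}(r)/r$ are even analytic functions. The third is smooth because its denominator is at least $(1-c\|x\|\|y\|)^2>0$. Writing $h^{\otimes_c}=\exp_0^c\circ h\circ\log_0^c$, the network $f$ is a composition of layers

$$x\mapsto\sigma_i^{\otimes_c}(W_i^{\otimes_c}x\oplus_c b_i),\qquad 1\leqslant i\leqslant k,$$

with $C^2$ activations $\sigma_i$. Its output may be read in ball coordinates or through $\log_0^c$, and Euclidean layers may be added.

The parameters $\mathbf W=(W_1,b_1,\dots,W_k,b_k)$ range over a product $M$ of Euclidean and hyperbolic spaces. Thus $M$ is complete, any two points are joined by a unique geodesic, and closed balls are compact and convex. The loss is

$$\mathcal L(\mathbf W)=\frac1N\sum_{j=1}^N\|f(x_j;\mathbf W)-y_j\|^2+\lambda|\mathbf W|^2,\qquad\lambda>0,\tag{1}$$

where $|\mathbf W|^2=\operatorname{dist}(0,\mathbf W)^2=\sum_i(\|W_i\|_F^2+4\|\log_0^c b_i\|^2)$. Measuring the biases intrinsically gives the coercivity used in [11]; Example 2 shows why this matters. We use only the following consequence of these formulas:

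*The loss $\mathcal L$ is nonnegative and $C^2$, and its sublevel sets are compact.*

### 2.2 Riemannian Descent

Starting from a given $\mathbf W_0$, Riemannian gradient descent, or RGD, is the iteration

$$\mathbf W_t=\exp_{\mathbf W_{t-1}}\bigl(-\gamma_t\operatorname{grad}\mathcal L(\mathbf W_{t-1})\bigr),\qquad\gamma_t\geqslant0.$$

Its stochastic version, RSGD, uses $\mathcal L_{\theta_t}$ in place of $\mathcal L$, where the $\theta_t$ are independent copies of a sample $\theta$ and $\mathbb E\mathcal L_\theta=\mathcal L$. We take the $\mathcal L_\theta$ to be $C^2$, with gradients and Hessians bounded on compact sets uniformly in $\theta$. This is automatic for minibatches from (1), and it gives $\mathbb E\operatorname{grad}\mathcal L_\theta=\operatorname{grad}\mathcal L$.

**Definition 1** A function $F$ has $C$-Lipschitz gradient on a ball in $M$ if

$$|\operatorname{grad}F(b)-P_{a\to b}\operatorname{grad}F(a)|\leqslant C\operatorname{dist}(a,b)$$

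for all $a,b$ in the ball, where $P_{a\to b}$ is parallel transport along the geodesic. We write $C_p$ and $C_p^\theta$ for the least such constants of $\mathcal L$ and $\mathcal L_\theta$ on the closed unit ball about $p$.

Larger constants would only narrow the range of permitted step sizes. We set $1/0=\infty$. The next proposition is standard calculus [4, Sect. 10.4].

**Proposition 1** *Let $F$ be $C^2$ on $M$. On a closed ball, the least Lipschitz constant $C$ of its gradient equals $\max\|\operatorname{Hess}F\|$. If $p$ and $\exp_p v$ lie in the ball, then*

$$F(\exp_pv)\leqslant F(p)+\langle\operatorname{grad}F(p),v\rangle+\tfrac C2|v|^2.\tag{2}$$

*Proof* Along a geodesic $\alpha(s)=\exp_p(sv)$, the derivative of $\operatorname{grad}F$ in a parallel orthonormal frame is $\operatorname{Hess}F[\alpha']$, by the definition of the Hessian. Integrating gives $C\leqslant\max\|\operatorname{Hess}F\|$, and difference quotients give the reverse inequality. Since $(F\circ\alpha)''=\langle\operatorname{Hess}F[\alpha'],\alpha'\rangle\leqslant C|v|^2$, Taylor's theorem in one variable gives (2). ∎

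In particular, $C_p$ and $C_p^\theta$ are bounded for $p$ in a compact set, uniformly in $\theta$.

## 3 Convergence of HFFNNs Under RGD and RSGD

**Theorem 1** *Train an HFFNN of any depth, with $C^2$ activations and loss (1), by RGD with*

$$\gamma_t\leqslant\min\left(\frac2{C_{\mathbf W_{t-1}}},\ \frac1{|\operatorname{grad}\mathcal L(\mathbf W_{t-1})|},\ \frac1t\right).\tag{3}$$

*Then $\mathcal L(\mathbf W_t)$ converges. Moreover, either $|\operatorname{grad}\mathcal L(\mathbf W_t)|\to0$, or $\sum\gamma_t<\infty$ and $\mathbf W_t$ converges. If (3) is an equality for all $t$, then the gradient tends to zero.*

*Proof* Each step has length at most $1$, so (2) gives

$$\mathcal L(\mathbf W_t)-\mathcal L(\mathbf W_{t-1})\leqslant-\gamma_t\left(1-\tfrac12\gamma_tC_{\mathbf W_{t-1}}\right)|\operatorname{grad}\mathcal L(\mathbf W_{t-1})|^2\leqslant0.$$

Hence $\mathcal L(\mathbf W_t)$ converges, the iterates stay in a compact set, and step $t$ has length $O(\gamma_t)$.

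Suppose the gradient does not tend to zero. Then the iterates have a noncritical cluster point $p$. Take a smooth $\chi\geqslant0$ with $\chi(p)>0$ whose support is compact and contains no critical point. On this support $|\operatorname{grad}\mathcal L|$ is bounded away from zero. So for large $A>0$, the function $F=A\mathcal L+\chi$ satisfies

$$\langle\operatorname{grad}F,\operatorname{grad}\mathcal L\rangle=A|\operatorname{grad}\mathcal L|^2+\langle\operatorname{grad}\chi,\operatorname{grad}\mathcal L\rangle\geqslant\chi\tag{4}$$

on all of $M$. Applying (2) to $F$ on a ball containing the iterates, we get a constant $B\geqslant0$ with

$$F(\mathbf W_t)\leqslant F(\mathbf W_{t-1})-\gamma_t\chi(\mathbf W_{t-1})+B/t^2.$$

In other words, the nonnegative sequence

$$F(\mathbf W_t)+\sum_{j\leqslant t}\gamma_j\chi(\mathbf W_{j-1})+\sum_{j>t}B/j^2$$

is nonincreasing. Therefore $\sum\gamma_t\chi(\mathbf W_{t-1})<\infty$ and $F(\mathbf W_t)$ converges. Then $\chi(\mathbf W_t)=F(\mathbf W_t)-A\mathcal L(\mathbf W_t)$ converges too, and its limit must be $\chi(p)>0$. It follows that $\sum\gamma_t<\infty$, so the path has finite length and $\mathbf W_t$ converges.

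Finally, equality in (3) gives $\gamma_t=1/t$ for large $t$ by compactness, which excludes this case. ∎

For RSGD, [11] uses (3) with $\mathcal L_\theta$ in place of $\mathcal L$, and averages the inequality $\mathcal L_\theta(\mathbf W_t)\leqslant\mathcal L_\theta(\mathbf W_{t-1})$ over $\theta$. This does not show that $\mathcal L$ decreases, because $\mathbf W_t$ itself depends on $\theta$. Nor can the step size depend arbitrarily on the current sample (Example 3). We therefore take

$$\gamma_t=\min\left(\frac2{C^{\theta_t}_{\mathbf W_{t-1}}},\ \frac1{|\operatorname{grad}\mathcal L_{\theta_t}(\mathbf W_{t-1})|},\ \eta_t\right),\qquad0\leqslant\eta_t\leqslant\frac1t,\tag{5}$$

where $\eta_t$ is a measurable function of $\theta_1,\dots,\theta_{t-1}$. This covers the largest steps allowed in [11], by taking $\eta_t=1/t$. It also covers all allowed steps that are chosen before the sample is drawn.

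Write $\mathbb E_{t-1}$ for expectation given $\theta_1,\dots,\theta_{t-1}$, and put

$$D(p)=\sup_\theta\max\bigl(1,\ C_p^\theta,\ |\operatorname{grad}\mathcal L_\theta(p)|\bigr).$$

**Theorem 2** *Train the network of Theorem 1 by RSGD with step sizes (5). The following hold almost surely.*

*(a) The loss $\mathcal L(\mathbf W_t)$ has a limit in $[0,\infty]$. If the limit is finite, then either $|\operatorname{grad}\mathcal L(\mathbf W_t)|\to0$, or $\sum\eta_t<\infty$ and $\mathbf W_t$ converges.*

*(b) If the rule satisfies $\eta_t\leqslant1/(tD(\mathbf W_{t-1})^2)$ for all $t$, then the limit is finite. With equality for all $t$, the gradient also tends to zero.*

Part (a) parallels the Euclidean alternative between convergence and divergence in [9]. The idea of damping the step by a function of position, as in (b), comes from [2, Theorem 3].

*Proof* (a) For each integer $m\geqslant1$, choose a smooth nondecreasing $\phi_m$ that is the identity on $[0,m]$ and constant on $[m+1,\infty)$. By Lemma 1 below, almost surely $\phi_m(\mathcal L(\mathbf W_t))$ converges for every $m$. If $\liminf\mathcal L(\mathbf W_t)<m$, its limit is less than $m$, so it eventually equals $\mathcal L(\mathbf W_t)$. Thus the loss has a limit in $[0,\infty]$.

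Choose countably many bump functions $\chi$ as in the proof of Theorem 1, so that the sets $\{\chi>0\}$ cover the noncritical points. For each one, take $m>\max_{\operatorname{supp}\chi}\mathcal L$. As in (4), the function $F=A\phi_m(\mathcal L)+\chi$ satisfies $\langle\operatorname{grad}F,\operatorname{grad}\mathcal L\rangle\geqslant\chi$ for large $A$. Lemma 1 shows that almost surely, for all these $\chi$, the sequence $\chi(\mathbf W_t)$ converges and $\sum\eta_t\chi(\mathbf W_{t-1})<\infty$.

If the loss has a finite limit, the iterates stay in a compact set. As before, a noncritical cluster point then forces $\sum\eta_t<\infty$ and the convergence of $\mathbf W_t$.

(b) Here $\gamma_t=\eta_t$, and $C_p\leqslant D(p)$ by averaging over $\theta$. So (2) gives

$$\mathbb E_{t-1}\mathcal L(\mathbf W_t)\leqslant\mathcal L(\mathbf W_{t-1})+\tfrac12D(\mathbf W_{t-1})^3\eta_t^2\leqslant\mathcal L(\mathbf W_{t-1})+\frac1{2t^2}.$$

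Hence $\mathbb E\mathcal L(\mathbf W_t)$ is bounded, and the limit is almost surely finite by Fatou's lemma. Then $D(\mathbf W_t)$ is bounded, so equality gives $\sum\eta_t=\infty$. ∎

It remains to put the monotone sequence of Theorem 1 in stochastic form. This is the device of Robbins and Siegmund [10], and it needs only the fact that a nonnegative supermartingale converges almost surely to a finite limit.

**Lemma 1** *Let $F\geqslant0$ be $C^2$ and constant outside a compact set, with $h=\langle\operatorname{grad}F,\operatorname{grad}\mathcal L\rangle\geqslant0$. Under (5), almost surely $F(\mathbf W_t)$ converges and $\sum\eta_th(\mathbf W_{t-1})<\infty$.*

*Proof* Let $K$ be the closed $1$-neighborhood of that compact set, and fix an integer $t_0\geqslant\sup_KD$. If $t>t_0$ and $\mathbf W_{t-1}\in K$, then $\gamma_t=\eta_t$, and (2) gives

$$\mathbb E_{t-1}F(\mathbf W_t)\leqslant F(\mathbf W_{t-1})-\eta_th(\mathbf W_{t-1})+B/t^2$$

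for a deterministic constant $B\geqslant0$. The same inequality holds if $\mathbf W_{t-1}\notin K$, since then $F$ is constant on the closed unit ball about $\mathbf W_{t-1}$, which contains $\mathbf W_t$. Hence

$$F(\mathbf W_t)+\sum_{j\leqslant t}\eta_jh(\mathbf W_{j-1})+\sum_{j>t}B/j^2,\qquad t\geqslant t_0,$$

is a nonnegative supermartingale. Its convergence gives both claims. ∎

## 4 Counterexamples

This section explains the differences from the statements in [11], and is not used in the proofs. Each example is a single neuron with weight $w$ and bias $b\in\mathbb D_1^1$, with output read through $\log_0^1$.

Put $s=2\log_0^1b$ and $\xi=\log_0^1x$. Then $M$ is the Euclidean $(w,s)$-plane, and the addition formula for $\tanh$ shows that the output is $\sigma(w\xi+s/2)$. For one data point with $\xi=y=0$, the data term $\sigma(s/2)^2$ can be any positive smooth function of $s$. In Examples 1–4 we start at $w=0$, and $w$ stays there.

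### 4.1 Batch Training

**Example 1 (Summable steps)** Take $\sigma=0$, $y=0$, and $\lambda=1/2$, so that $\mathcal L=|\mathbf W|^2/2$. From $s_0=1$, the steps $\gamma_t=4^{-t}$ satisfy (3). The gradient has norm $\prod_{j\leqslant t}(1-4^{-j})\geqslant2/3$.

**Example 2 (Penalty in ball coordinates)** Suppose the penalty were $w^2+b^2=w^2+\tanh^2(s/2)$. Then $\mathcal L=\ell(s)+w^2$ can be arranged for any smooth $\ell>1$. Choose $\ell'$ integrable, with $-1\leqslant\ell'<0$ and $\ell'=-1$ at every integer.

From $s_0=0$, take the largest step permitted by (3) that does not pass over an integer. If $s_t$ were bounded, then eventually $\gamma_t=1/t$ with $-\ell'(s_t)$ bounded away from zero, a contradiction. So $s_t$ visits every positive integer and $\sum\gamma_t=\infty$, yet the gradient has norm $1$ infinitely often. See [8] for related examples with divergent iterates.

### 4.2 Stochastic Training

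**Example 3 (Sample-dependent steps)** Take $\sigma(u)=2u$, $\lambda=1$, $\xi=0$, and equally likely labels $\theta=\pm1$. Then $\mathcal L_\theta=(s-\theta)^2+s^2+w^2$. Start at $s_0=0$, and use $\gamma_t=1/(4t)$ if $\theta_t=1$ and $\gamma_t=1/(4t^2)$ otherwise.

Each step moves $s$ the fraction $4\gamma_t$ of the way to $\theta_t/2$, so $|s_t|\leqslant1/2$ and the bounds of [11] hold. The fractions toward $-1/2$ are summable, and almost surely those toward $1/2$ are not. Hence $\sum\gamma_t=\infty$ and $s_t\to1/2$, where $|\operatorname{grad}\mathcal L|=2$.

**Example 4 (Divergence with nonsummable steps)** Let $\ell'(s)=s(5\sin^2\pi s-2)$. Since $\ell(s)=s^2/4+O(1+|s|)$, we may choose the constant of integration so that $\ell>s^2/5$. Then $\mathcal L=\ell(s)+w^2/5$ is a loss of the form (1) with $\lambda=1/5$. The objective

$$\mathcal L_\theta=\mathcal L-(5\theta-1)s^2,\qquad\mathbb P(\theta=1)=\tfrac35,\quad\mathbb P(\theta=-1)=\tfrac25,$$

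is unbiased. At an integer $s=n\geqslant8$, we have $\partial_s\mathcal L_\theta=-10\theta n$ and $C^\theta\leqslant15+5\pi(n+1)\leqslant20n$. If also $t\leqslant10n$, the largest allowed step size is $1/(10n)$ for both samples, and it sends $n$ to $n+\theta_t$.

This random walk has speed $1/5$. By the strong law of large numbers, for a large integer $s_0$ it satisfies $s_{t-1}\geqslant8+t/10$ for all $t$ with positive probability. On that event $\sum\gamma_t=\infty$, while both $\mathcal L(\mathbf W_t)$ and $|\operatorname{grad}\mathcal L(\mathbf W_t)|=2s_t$ tend to infinity.

**Example 5 (Divergence with ordinary sampling)** Take $\lambda=1$ and $\eta_t=1/t$, and sample uniformly from two data points with $\xi=\pm1/6$ and $y=0$. The sample losses are

$$\mathcal L_i=S(\langle\mathbf W,e_i\rangle)+|\mathbf W|^2,\qquad e_{1,2}=(\pm1,3)/\sqrt{10},\qquad\langle e_1,e_2\rangle=0.8,$$

where $S$ is any positive smooth function. For $n\geqslant0$, prescribe $S'=-G_n$ on $I_n=[3.6n-1.2,\,3.6n+2.2]$ and $S''(3.6n+2.3)=H_n$, with positive constants to be chosen.

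Let $p_0=\mathbf W_0$ have inner products $0$ and $2$ with $e_1$ and $e_2$. Put $p_{k+1}=p_k+e_{i_k}$, where $i_0,i_1,\dots$ repeats the pattern $1,1,2,2$. Modulo $3.6$, the inner product $\langle p_k,e_{i_k}\rangle$ is $0$ or $1$, and the other inner product is $2$ or $2.8$.

Divide time into stages, with stage $k\geqslant0$ ending when $i_k$ is drawn. With probability at least $1-\sum_k2^{-k-2}=1/2$, every stage $k$ lasts at most $k+2$ steps. On this event, $t$ has a deterministic bound in each stage. During stage $k$, the following hold uniformly for $|\mathbf W-p_k|\leqslant0.1$.

- If $i_k$ is drawn, the argument of $S$ stays in a single $I_n$ on the unit ball about $\mathbf W$. The local constant is $2$ and the gradient is $2\mathbf W-G_ne_{i_k}$, so the step tends to $e_{i_k}$ as $G_n\to\infty$.
- If the other sample is drawn, the argument of $S$ lies in one of the intervals and within $0.6$ of some $3.6m+2.3$. The gradient does not depend on the $H_n$, and the local constant is at least $H_m$. So the step tends to $0$ as $H_m\to\infty$.

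Fix $\varepsilon_k>0$ with $\sum(k+2)\varepsilon_k\leqslant0.1$. Each constant affects only finitely many stages. We can therefore choose the $G_n$, and then the $H_n$, so that every step of stage $k$ is within $\varepsilon_k$ of its limit above. By induction, every step of stage $k$ starts within $0.1$ of $p_k$. Thus $\mathcal L(\mathbf W_t)\to\infty$ with probability at least $1/2$.

## 5 Conclusion

The convergence of RGD for HFFNNs follows from two applications of Taylor's inequality, one to the loss and one to a multiple of the loss plus a bump function. The network enters only through the regularity and coercivity of its loss. For RSGD the same argument applies whenever the loss does not tend to infinity. The step size bounds of [11] do not prevent such divergence, but the damping in Theorem 2(b) does.
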